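# No Computable Bound on the Number of Variables in a Latent Perfect Map

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete distribution has a latent perfect map if it is the marginal of a distribution whose independence statements, including those about the latent variables, are exactly the d-separations of a finite directed acyclic graph. De Waal showed that such a map need not exist. We investigate how many latent variables are needed when it does. To reproduce only the independence model of $n$ variables, quadratically many suffice. We show that to reproduce the distribution no computable function of $n$ suffices, even if the distribution is strictly positive and has rational probabilities. We also show that for such distributions the existence of a latent perfect map is undecidable. In our examples the number of observed variables grows, and the extended distributions are not strictly positive.

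## 1 Introduction

A directed acyclic graph (DAG) is a perfect map for a distribution if its d-separations coincide with the conditional independences of the distribution. A distribution without a perfect map may acquire one when latent variables are added. De Waal [12] defined such latent perfect maps both for independence models and for distributions. He gave an example on four variables for which no finite number of latent variables is enough, and asked for conditions that characterise when a latent perfect map exists.

For independence models the situation is well understood. The constructions of Verma and Pearl [11] and of Richardson and Spirtes [8] show that, if any finite number of latent variables suffices, then one for each pair of observed variables does. Existence can therefore be tested by a finite search. Sadeghi [10] gives axiomatic conditions for the corresponding graphs.

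Distributions are more demanding. Wood and Spekkens [13] derived from Bell's theorem that a distribution can fail to have a latent perfect map although its independence model has one. In the other direction, Evans [1] showed that every marginal of a Bayesian network can be generated with at most one parentless latent variable for each subset of the observed variables, without changing the d-separations among the latter. Rosset, Gisin and Wolfe [9] bound the domains of such latent variables. These reductions do not keep track of independence statements that involve the latent variables, as de Waal's definition requires. One might nevertheless expect a bound such as $2^n$ to survive.

We show that no computable bound survives, and that no algorithm decides whether a latent perfect map exists. Both results hold for strictly positive rational distributions, with the number of variables not fixed. For distributions, de Waal's question thus has no answer that can be checked from the probability table.

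The proof encodes the periodic tiling problem. Li [6] used that problem for an undecidability result on conditional independence implication, where the tiling is stored in the unbounded domains of given variables. Here it is stored in the unknown graph, whose latent variables are forced to include the points, edges and squares of a tiled torus.

Section 2 contains preliminaries. In Section 3 we give graphical rules that force a DAG to contain a periodic tiling. In Section 4 we construct a distribution that imposes these rules on its latent perfect maps and prove the main theorem. Section 5 concludes.

## 2 Preliminaries

All DAGs in this paper are finite, and all variables have finite domains.

### 2.1 Graphical independence models

We write $u\le v$, and call $u$ an *ancestor* of $v$, if there is a descending path from $u$ to $v$, possibly of length zero. The set of ancestors of $X$ is $\mathrm{An}(X)$, and $A$ is *ancestral* if $\mathrm{An}(A)=A$. The *moral graph* $M(A)$ joins two vertices of $A$ if one is a parent of the other or if they have a common child in $A$.

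A set $Z$ *d-separates* $X$ and $Y$ if there is no walk between them whose converging nodes are in $Z$ and whose other vertices are outside $Z$. Otherwise they are *d-connected* given $Z$. Equivalently, $Z$ d-separates them if it meets every path between them in $M(\mathrm{An}(X\cup Y\cup Z))$ [5]. In particular, two sets are d-separated by $\varnothing$ exactly when they have no common ancestor. For ancestral $A$ and $A'$, the set $A\cap A'$ d-separates $A\setminus A'$ and $A'\setminus A$.

In a Bayesian network on a DAG $G$, every d-separation of $G$ is a conditional independence. A *parity network* is a Bayesian network with values $\pm1$ in which each variable is either a fresh fair coin or the product of a possibly empty set of its parents.

**Lemma 2.1** *If $x$ and $y$ are d-connected given $Z$ in $G$, then they are dependent given $Z$ in some parity network on $G$.*

**Proof.** We use the subgraph from the completeness proof of Geiger and Pearl [2]. It consists of a path from $x$ to $y$ whose non-converging nodes are outside $Z$, and a descending path to $Z$ from each of its $k$ converging nodes. The descending paths are pairwise disjoint, meet the first path only in their first vertex, and meet $Z$ only in their last vertex.

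Let the parentless vertices of this subgraph be coins $r_0,\dots,r_k$, in order along the path. Let its other vertices be the product of their parents in the subgraph, and let all remaining vertices be $+1$. Then $x=r_0$ and $y=r_k$, and $Z$ records the products $r_{i-1}r_i$. Given $Z$, the variable $x$ is fair and determines $y$. □

### 2.2 Latent perfect maps

A DAG is a *perfect map*, or *P-map*, for a distribution if its d-separations are exactly the conditional independences of that distribution. The following notions are from [12].

**Definition 2.2** *Let $P$ be a distribution on $V$ with independence model $\mathcal I_P$, and let $\overline G$ be a DAG on $\overline V\supseteq V$. The variables in $\overline V\setminus V$ are called* latent.

1. *$\overline G$ is a* latent P-map of $\mathcal I_P$ *if its d-separations within $V$ are exactly the statements of $\mathcal I_P$.*
2. *$\overline G$ is a* latent P-map of $P$ *if it is a P-map for some distribution $\overline P$ on $\overline V$ with marginal $P$. If such a DAG exists, $P$ is a* P-DAG-isomorph marginal.

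The d-separations within $V$ depend only on the *latent projection* [11, 1]. This records which variables of $V$ are joined by a descending path with latent interior, and which pairs are reached by such paths from a common latent variable.

### 2.3 Tilings

We consider colours that each have a *position* in $\mathbb Z_3^2$. A *tile* at position $a$ is a set of four colours, one at each position $a+\kappa$ with $\kappa\in\{0,1\}^2$. The colour at $a+\kappa$ is its *$\kappa$-corner*, and the four pairs of neighbouring corners are its *sides*.

Let $T$ be a finite non-empty set of tiles. A *tiling* gives each point of $\mathbb Z^2$ a colour whose position is that point modulo 3, so that every unit square carries a tile of $T$. It has *period* $N$ if it is invariant under $N\mathbb Z^2$. It is *full* if every tile of $T$ occurs.

Gurevich and Koryakov [4] proved that it is undecidable whether a finite set of Wang tiles tiles the plane periodically. The same holds for our tile sets: take as colours the pairs of a Wang tile and a position, and as tiles the correctly matched $2\times2$ blocks. Note that $T$ has a periodic tiling if and only if some non-empty subset of $T$ has a full periodic tiling.

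## 3 Frames and rules

In this section we consider graphs only. Fix a tile set $T$. A *sort* is a corner (viewed as a singleton), a side, or a tile of $T$. Sorts are ordered by inclusion.

For each sort $\sigma$ and each $j\in\{1,2\}$ we introduce three vertices: a *label* $p_\sigma^j$, an *instrument* $i_\sigma^j$ and a *sink* $d_\sigma^j$. Labels and instruments are called *sources*. Let $S$ be the set of sources and $D$ the set of sinks. The *inputs* of the sink $d=d_\sigma^j$ are its instrument $i_d=i_\sigma^j$ and the labels of all sorts $\tau\subseteq\sigma$.

**Definition 3.1** *A* frame *is a DAG $H$ containing $S\cup D$ in which sources have no parents, sinks have no children, every vertex is an ancestor of a sink, and a source is an ancestor of a sink exactly when it is an input of that sink. Vertices outside $S\cup D$ are called* inner.

**Definition 3.2** *A* rule *$(w_0,\dots,w_k\mid E\mid D_0)$ consists of distinct sources $w_0,\dots,w_k$ with $k\in\{1,2\}$, a set $E$ of further sources, and a set $D_0$ of sinks. Put $W=\{w_0,\dots,w_k\}\cup E$.*

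*A* test *in a frame is a pair $(A,U)$, where $A\supseteq S\cup D_0$ is ancestral and $U$ is a set of inner vertices that each have a child in $A$. It defines a graph $\Gamma$ on $W$, in which two vertices are adjacent if they are joined in $M(A)$ by a path with interior in $U$. The test* violates *the rule if the edges of $\Gamma$ are exactly $w_0w_1,\dots,w_{k-1}w_k$. The frame* obeys *the rule if no test violates it.*

For $k=1$ a rule says that, whenever $w_0w_1$ is an edge of $\Gamma$, some vertex of $E$ is not isolated. The *rules of $T$* are all instances of the following five schemes.

**(R1)** $(i_\sigma^1,p,i_\sigma^2\mid\varnothing\mid\{d_\sigma^1,d_\sigma^2\})$, where $p$ is a label of the sort $\sigma$.

**(R2)** $(p,i_d\mid\{i_\sigma^j\}\mid\{d_\sigma^j\})$, where $p$ is a label of the sort $\sigma$ and $d\ne d_\sigma^j$ is a sink.

**(R3)** $(p,i_\tau^1\mid\{p_\sigma^1:\sigma\in T_{\tau,\kappa}\}\mid\{d_\sigma^1:\sigma\in T_{\tau,\kappa}\})$. Here $p$ is a label of the colour $\tau$, $\kappa\in\{0,1\}^2$, and $T_{\tau,\kappa}$ is the set of tiles with $\kappa$-corner $\tau$.

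**(R4)** $(p,q\mid\{p_{\tau'}^1,p_{\tau'}^2\}\mid\varnothing)$, where $q$ is a label of a tile, $\tau\ne\tau'$ are corners of that tile, and $p$ is a label of $\tau$.

**(R5)** Let $\sigma,\sigma'$ be tiles whose positions differ by a unit vector, and let $a,a'$ be the two corner positions that they share, in either order. Let $p$ be a label of the corner of $\sigma$ at $a'$, let $q$ be a label of $\sigma'$, and let $\varepsilon$ be the side of $\sigma'$ that has a corner at $a'$ but none at $a$. The rule is $(p,q\mid E\mid\varnothing)$, where $E$ consists of $p_\varepsilon^1$, all instruments, and all labels of sorts contained in neither $\sigma$ nor $\sigma'$.

A full tiling of period $N$ defines a frame $H_N$. Its inner vertices are a vertex $\rho$ and the $4N^2$ *cells* of the torus $\mathbb Z_N^2$, that is, its points, unit edges and unit squares. The sort of a cell is the set of colours of its points. The arcs are as follows:

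- The parents of a cell are the two labels of its sort and the cells that it properly contains.
- The parents of $d_\sigma^j$ are $i_\sigma^j$, $\rho$, and all cells whose sort is contained in $\sigma$.

**Lemma 3.3** *The frame $H_N$ obeys the rules of $T$.*

**Proof.** Labels and instruments have no common children, so a path between them in a test has an interior vertex.

(R1) On a path from $i_\sigma^1$ to $p$, the first interior vertex is a parent of $d_\sigma^1$. It is then a parent of $d_\sigma^2$, so $i_\sigma^1i_\sigma^2$ is an edge of $\Gamma$.

(R2) The vertex after $p$ is a cell with sort contained in $\sigma$. It is therefore adjacent to $i_\sigma^j$.

(R3) The vertex after $p$ is a point of colour $\tau$. The square of which it is the $\kappa$-corner has a sort $\sigma\in T_{\tau,\kappa}$, and lies in $A$ because $d_\sigma^1\in A$. So the point is adjacent to $p_\sigma^1$.

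(R4) If $q$ is not isolated, then $A$ contains a child of $q$, and hence a point of colour $\tau'$. The two labels of $\tau'$ are then adjacent.

(R5) Suppose that $pq$ is the only edge of $\Gamma$. Every cell in $A$ has its sort contained in $\sigma$ or $\sigma'$, since otherwise its two labels would give another edge. So every such cell lies in a block of six points formed by two neighbouring squares at the positions of $\sigma$ and $\sigma'$. These blocks are pairwise disjoint.

No interior vertex of the path from $p$ to $q$ is a parent of a sink in $A$, since it would be adjacent to an instrument. So the interior vertices are cells, and consecutive ones are contained in a common cell of $A$. They therefore lie in one block. The first is a point $x$ at position $a'$, and the last is contained in a square $y\in A$ of sort $\sigma'$. Hence $x$ is a corner of $y$. The side of $y$ of sort $\varepsilon$ lies in $A$ and is a common child of $x$ and $p_\varepsilon^1$. This gives a second edge of $\Gamma$, a contradiction. □

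We now turn to arbitrary frames. An *element of sort $\sigma$* is a child of a label of $\sigma$. For an element $m$ and a sink $d\ge m$, let $U(m,d)$ be the set of inner ancestors of $d$ that are descendants of $m$ or of $i_d$. In the moral graph of the whole frame, every label that is a parent of $m$ is joined to $i_d$ by a path with interior in $U(m,d)$.

Since sources have no parents, a source is adjacent in a moral graph to a vertex $u$ only if one of its children equals $u$ or has $u$ as a parent. We use this repeatedly.

**Lemma 3.4** *Let $H$ be a frame that obeys the rules of $T$, and let $m$ be an element of sort $\sigma$. Then $m$ is inner, no instrument is an ancestor of $m$, and every label that is an ancestor of $m$ has its sort contained in $\sigma$. In particular the sort of $m$ is unique.*

**Proof.** It suffices to show that $m\le d_\sigma^j$ for both values of $j$. Let $p$ be a label of $\sigma$ that is a parent of $m$.

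Two instruments have no common child, because they are inputs of different sinks. Suppose that $p$ has a common child with $i_\sigma^1$. Then (R2), for the test $(H,\varnothing)$, shows that $p$ also has one with $i_\sigma^2$. The same test now violates (R1). So $p$ has no common child with $i_\sigma^1$, nor, by symmetry, with $i_\sigma^2$.

Choose a sink $d\ge m$, and suppose that $d\neq d_\sigma^j$. By (R2), for the test $(H,U(m,d))$, the instrument $i_\sigma^j$ is adjacent to some $u\in U(m,d)\cup\{p,i_d\}$. We have just excluded $u=p$. Since $u\le d_\sigma^j$, the vertex $u$ is not a descendant of $i_d$. Hence $m\le u\le d_\sigma^j$. □

**Lemma 3.5** *If a frame with $\ell$ inner vertices obeys the rules of $T$, then $T$ has a tiling of period at most $\ell$.*

**Proof.** Call an element a *point* if its sort is a colour, and a *square* if its sort is a tile. It has the position of its sort. Say that a square $y$ *contains* a point $x$ if $x\le y$. By Lemma 3.4 the colour of $x$ is then a corner of the tile of $y$. There is at least one point, because every label has a child.

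*(i) For every point $x$ and every $\kappa$, some square contains $x$ at its $\kappa$-corner.* Let $\tau$ be the colour of $x$, and apply (R3) to the test $(H,U(x,d_\tau^1))$. We obtain a child $y$ of some $p_\sigma^1\in E$ that equals, or is a child of, a vertex $u\ne p_\sigma^1$ of $U(x,d_\tau^1)\cup W$. By Lemma 3.4, $u$ is neither a label of another sort nor a descendant of an instrument. So $x\le u\le y$.

*(ii) A square $y$ that contains a point $x$ contains points at all four corners.* Apply (R4) with $A=S\cup\mathrm{An}(y)$ and $U=\{v:x\le v<y\}$. For each other corner, one of its labels is not isolated and so has a child in $\mathrm{An}(y)$.

*(iii) Let $y,y'$ be squares whose positions differ by a unit vector. If they contain a common point, then they contain the same points at both shared positions.* Let $x$ be a common point, at position $a$, and let $x'$ be a point of $y$ at the other shared position $a'$. Apply (R5) to the tiles $\sigma,\sigma'$ of $y,y'$, with $p$ a parent of $x'$, with $q$ a parent of $y'$, and with

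$$A=S\cup\mathrm{An}(\{y,y'\}),\qquad U=\{v:\ x'\le v<y\ \text{ or }\ x\le v<y\ \text{ or }\ x\le v<y'\}.$$

Then $pq$ is an edge of $\Gamma$, so some vertex of $E$ is not isolated. It is an ancestor of $y$ or $y'$, and by Lemma 3.4 it must be $p_\varepsilon^1$. No other vertex of $W$ has a common child with $p_\varepsilon^1$. Hence $A$ contains an element $m$ of sort $\varepsilon$ that is a descendant of a vertex of $U$.

Since $\varepsilon$ has no corner at $a$, we have $x\not\le m$, and thus $x'\le m$. Since $\varepsilon\not\subseteq\sigma$, we have $m\not\le y$, and thus $m\le y'$. So $y'$ contains $x'$. By symmetry, $y$ and $y'$ contain the same points at $a'$. There is at least one such point by (ii), so we can repeat the argument with $a$ and $a'$ exchanged.

From now on we consider only squares that contain a point. Suppose that two squares at the same position contain a common point $x$. For each side at that corner, (i) gives a square across the side that contains $x$. By (iii) the two squares contain the same points at both ends of the side. Repeating this, they contain the same points at all corners, and hence have the same tile. So having the same position and a common point is an equivalence relation.

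For a class $C$ and a unit vector $e$, let $e\cdot C$ consist of the squares at the position shifted by $e$ that share a point with $C$. By (i)–(iii) this is a single class, and $(-e)\cdot(e\cdot C)=C$. The two coordinate shifts commute, since either composition gives a class that contains the points at the $(1,1)$-corner of $C$. So $\mathbb Z^2$ acts on the classes.

Fix $C$, and colour $a\in\mathbb Z^2$ with the $(0,0)$-corner of $a\cdot C$. The unit square at $a$ then carries the tile of $a\cdot C$, so up to a translation this is a tiling. The stabiliser of $C$ has some index $N\le\ell$ and therefore contains $N\mathbb Z^2$. □

## 4 Size and existence of a latent perfect map

We can now state our main result.

**Theorem 4.1**

1. *For every computable function $F$ there is a strictly positive rational distribution $P$, on some number $n$ of variables, that has a latent P-map but none with at most $F(n)$ latent variables. Moreover, $\mathcal I_P$ has a latent P-map with fewer than $n$ latent variables, and $P$ is the marginal of a Bayesian network on that DAG.*
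2. *It is undecidable whether a strictly positive distribution, given by its table of rational probabilities, is a P-DAG-isomorph marginal.*

We prove the theorem by constructing, from a tile set $T$, a distribution whose latent P-maps must obey the rules of $T$. For each rule we string its sources together on a chain. If the rule is violated, then for a suitable conditioning set the ends of the chain are d-connected, but only through all of its vertices. The distribution will disclose a randomly selected vertex of the chain, so that this d-connection carries no dependence.

### 4.1 The distribution

We first define a DAG $G_0$. Start with $S\cup D$, an arc to each sink from each of its inputs, and a latent parent $\rho$ of all sinks.

For each rule $(w_0,\dots,w_k\mid\{e_1,\dots,e_m\}\mid D_0)$ of $T$, add a *selector* $z$ and *controls* $c_0,\dots,c_{m+2}$. The *chain* of the rule is the sequence

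$$c_0,\ e_1,\ c_1,\ \dots,\ e_m,\ c_m,\ w_0,\ \dots,\ w_k,\ c_{m+1},\ c_{m+2}.$$

Let $R$ be the set of all sources, controls and selectors. Next give each rule the following *links*. Each link is a new child of $z$ and of the vertices named.

- For each chain vertex $w$ there are three *unary links* with parent $w$.
- For each pair of consecutive chain vertices that includes a control there is a *chain link* with these two parents.
- For each control $c$ of the rule, and each $u\in R\cup D_0$ not on the chain, there is a *guard* with parents $c$ and $u$.

Each link has an *anchor* on the chain. This is $w$ for a unary link, a control among its two named parents for a chain link, and $c$ for a guard. For each link $s$, add a *twin* $t_s$ and a latent common parent $\beta_s$ of $s$ and $t_s$.

The *base* $B$ consists of $R$, $D$, the links and the twins. Finally, give each base vertex two new parents of its own, called its *probes*. The observed variables $V$ are the base vertices and the probes.

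Every variable except $\rho$ has a *sign* $\pm1$. Three kinds of variable also have a *tag*:

- A selector has a tag $(s,\xi)$, where $s$ is a link of its rule and $\xi\in\{\pm1\}^3$.
- The variable $\beta_s$ has a tag $b\in\{\pm1\}^3$.
- One probe $r_s$ of each twin $t_s$ has a tag $j\in\{0,1,2,3\}$.

For a link $s$ with anchor $w$ and selector $z$ we require

$$s=w\,\operatorname{sgn}(\xi\cdot b)\ \text{ if $z$ has tag }(s,\xi),\qquad t_s=b_j\ \text{ if $r_s$ has tag }j\ne0.\tag{1}$$

All other entries in the probability tables of variables outside $D\cup\{\rho\}$ are free parameters, denoted by $\theta$.

A sink $d$ takes the signs of its inputs and probes, erases each label independently with probability $1/2$, and applies a $\pm1$-valued function $f_d$ to the result. The tuple $f=(f_d)_{d\in D}$ is the value of $\rho$. It has a distribution $\mu$ on the set of all such tuples.

**Definition 4.2** *Let $P$ be the marginal on $V$ of this Bayesian network. The parameters $(\theta,\mu)$ are* admissible *if all free table entries and all values of $\mu$ are positive, and the two ends of every arc of $G_0$ within $V$ are dependent under $P$.*

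Each of these dependences holds for some parameters: let the tail have a fair sign and let the head copy it whenever it is not erased, choosing the tags so that (1) does not apply to the head. Hence each holds outside the zero set of a non-zero polynomial.

For admissible parameters $P$ is strictly positive. Indeed, $\mu$ gives positive weight to all tuples of constant functions. In (1), the coordinate $b_j$ can produce either value of $t_s$ while the other two coordinates produce either value of $s$.

### 4.2 From a latent P-map to a tiling

In this subsection the parameters are admissible, and $\overline G$ is a P-map for a distribution $\overline P$ with marginal $P$. Ancestors are taken in $\overline G$ unless stated otherwise. Call the vertices outside $B$ *auxiliary*; these are the probes and the latent variables. Write $u\rightsquigarrow v$ if there is a descending path of positive length from $u$ to $v$ with auxiliary interior.

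**Lemma 4.3**

(a) *No base vertex is an ancestor of a probe.*

(b) *If $u,v\in B$ and $u\rightsquigarrow v$, then $u\to v$ is an arc of $G_0$.*

(c) *If $h$ is auxiliary, $h\rightsquigarrow u$ and $h\rightsquigarrow v$ for distinct $u,v\in B$, then $u,v$ are two sinks, or a link and its twin.*

(d) *If $u\in R$ and $u\to v$ is an arc of $G_0$, then $u\le v$.*

**Proof.** Two variables are dependent exactly when they have a common ancestor. A base vertex $u$ has a common ancestor with each of its probes, and hence so has every descendant of $u$. Distinct probes are independent under $P$, and $u$ has two of them. This proves (a).

In $G_0$, a probe of $u$ is independent of every base vertex that is not a descendant of $u$. So if $u\le v$ for base vertices, then $u$ is an ancestor of $v$ in $G_0$ too. If it is a proper ancestor but not a parent there, then the base parents of $v$ in $G_0$ d-separate $u$ and $v$ in $G_0$. They must then do so in $\overline G$, which excludes $u\rightsquigarrow v$. This proves (b). In particular, a vertex of $R$ has no proper ancestor in $B$.

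For (c), let $g$ be a common ancestor of $u$ and its probe $u'$. A descending path from $g$ to $u'$ contains no base vertex, by (a). A descending path from $g$ to $u$ contains no base vertex other than $u$, since that vertex would be dependent on $u'$ and a proper ancestor of $u$ in $G_0$. The same holds for $v$ and a probe $v'$. Together with the paths from $h$, this gives a walk from $u'$ to $v'$ whose converging nodes are $u$ and $v$ and whose other vertices are auxiliary. So $u'$ and $v'$ are dependent given $B$. In $G_0$ they are d-separated by $B$, except in the two cases stated.

For (d), take a common ancestor $g$ of $u$ and $v$. If $g\ne u$, then $g$ is auxiliary and $g\rightsquigarrow u$. By (c), the first base vertex on a descending path from $g$ to $v$ is $u$. □

The next lemma shows that a selected link discloses its anchor in every latent P-map, although $P$ is positive. We obtain a Bell-type factorisation as in [13], and then use the equality case of the classical bound in Gisin's elegant Bell inequality [3].

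**Lemma 4.4** *Let $s$ be a link with anchor $w$ and selector $z$, and put $\Lambda_s=\mathrm{An}(s)\cap\mathrm{An}(\{t_s,r_s\})$. Then $\Lambda_s$ is ancestral and contains no base vertex. On the event that the tag of $z$ names $s$, the variable $w$ is a function of $s$, $z$ and $\Lambda_s$ with probability one.*

**Proof.** The first claim follows from Lemma 4.3(a) and (b). By (d), $w,z\in\mathrm{An}(s)$.

Under $P$, the pair $(w,z)$ is independent of $(t_s,r_s)$, and $s$ is independent of $r_s$. So the ancestral sets $\mathrm{An}(\{w,z\})$, $\mathrm{An}(r_s)$ and $\Lambda_s$ are pairwise disjoint, and hence mutually independent. Also, $(s,w,z)$ and $(t_s,r_s)$ are independent given $\Lambda_s$. Therefore

$$\mathbb E[s\,t_s\mid w,z,r_s]=\sum_\lambda \overline P(\lambda)\ \mathbb E[s\mid w,z,\lambda]\ \mathbb E[t_s\mid r_s,\lambda],$$

where $\lambda$ ranges over the values of $\Lambda_s$ of positive probability.

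Fix the signs of $w$ and $z$, and give $r_s$ the sign $+1$. Write $\alpha_\xi(\lambda)$ for the first expectation on the right when $z$ has tag $(s,\xi)$. Write $\gamma_j(\lambda)$ for the second when $r_s$ has tag $j\in\{1,2,3\}$. By (1), the left side equals $w\,\mathbb E[\operatorname{sgn}(\xi\cdot b)\,b_j]$.

Let $\varphi(\gamma)=\sum_\xi|\xi\cdot\gamma|$. This function is convex on $[-1,1]^3$. It equals 12 at the vertices and 8 at the midpoints of the edges, so it attains its maximum only at the vertices. Multiplying the identity by $w\xi_j$ and summing over $\xi$ and $j$ gives

$$12=\mathbb E\,\varphi(b)=\sum_\lambda\overline P(\lambda)\sum_\xi w\,\alpha_\xi(\lambda)\,\bigl(\xi\cdot\gamma(\lambda)\bigr)\le\sum_\lambda\overline P(\lambda)\,\varphi(\gamma(\lambda))\le12.$$

So every $\gamma(\lambda)$ is a vertex, $\xi\cdot\gamma(\lambda)\neq0$, and $\alpha_\xi(\lambda)=w\operatorname{sgn}(\xi\cdot\gamma(\lambda))$. Hence $w=s\operatorname{sgn}(\xi\cdot\gamma(\lambda))$ with probability one on the event in question. □

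**Lemma 4.5** *Let $H$ be the subgraph of $\overline G$ induced by the vertices that are descendants of a source and ancestors of a sink. Then $H$ is a frame, its inner vertices are latent, and it obeys the rules of $T$.*

**Proof.** The first two claims follow from Lemma 4.3(a), (b) and (d). Suppose that a test $(A,U)$ violates a rule with chain $C$. Put $A^*=\mathrm{An}(A\cup R)$ and

$$Z=\bigl(A^*\setminus(U\cup C)\bigr)\ \cup\ \bigcup_s\bigl(\{s\}\cup\Lambda_s\bigr),$$

where $s$ ranges over the links of this rule. The set $Z$ is disjoint from $U\cup C$, because $\Lambda_s$ contains no descendant of a base vertex. Every chain vertex is an ancestor of a link, and every vertex of $U$ has a descendant in $A\cap Z$. So $\mathrm{An}(Z)$ is the union of $A^*$ and the sets $L_s=\mathrm{An}(s)\setminus A^*$.

All base parents of $s$ in $G_0$ lie in $A^*$, and all base vertices of $A^*$ lie in $R\cup D$. Hence $L_s$ consists of $s$ and of auxiliary vertices $h$ with $h\rightsquigarrow s$. Every auxiliary $h\in A^*$ has $h\rightsquigarrow u$ for some $u\in R\cup D$. By Lemma 4.3(b) and (c), the sets $L_s$ are therefore pairwise disjoint, and each parent of a vertex of $L_s$ is in $L_s$ or is a base parent of $s$ in $G_0$.

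Say that two chain vertices *touch* if they are joined in $M(\mathrm{An}(Z))$ by a path whose interior avoids $Z\cup C$. We claim that they touch exactly when they are consecutive.

First consider the edges that arise from the arcs into $L_s$. They can make two chain vertices touch only if $s$ is their chain link, and in that case they do. Indeed, by Lemma 4.3(d) both vertices have descending paths to $s$. The last vertex of $A^*$ on such a path belongs to $R$, so it is the starting vertex. The interiors thus lie in $L_s\setminus\Lambda_s$, and the two vertices just before $s$ are equal or adjacent.

All other edges belong to $M(A^*)$. By Lemma 4.3(b), a control has no children in $A^*$ and has all its parents in $Z$. Moreover, every descendant of a source that lies in $A^*$ lies in $A$. So the edges of $M(A^*)$ within $U\cup C$ are those of $M(A)$ within $U\cup W$. Since the test violates the rule, they make exactly the pairs $w_{i-1},w_i$ touch. This proves the claim.

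It follows that the ends of the chain are d-connected given $Z$, and d-separated given $Z\cup\{w\}$ for every other chain vertex $w$. Now fix a value of $Z$ of positive probability. It includes the tag of the selector, so by Lemma 4.4 it determines some chain vertex $w$. If $w$ is an end, the ends are trivially independent given this value. Otherwise they are independent because conditioning on $w$ as well changes nothing. So the ends are independent given $Z$, although they are d-connected. This contradicts that $\overline G$ is a P-map. □

### 4.3 From a tiling to a latent P-map

Given a full tiling of period $N$, let $G_N$ be obtained from $G_0$ by replacing its subgraph on $S\cup D\cup\{\rho\}$ with $H_N$. We first show that every d-connection of $G_N$ survives some choice of the selectors.

**Lemma 4.6** *Let $x$ and $y$ be d-connected given $Z$ in $G_N$. Then we can choose one link of each rule, and a parity network on $G_N$ in which each chosen link equals its anchor, such that $x$ and $y$ are dependent given $Z$.*

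**Proof.** Let $A=\mathrm{An}(\{x,y\}\cup Z)$, and let $Q$ be a shortest path from $x$ to $y$ in $M(A)$ that avoids $Z$. It has no chords.

For a link $s$, let $J_s$ consist of $s$, $t_s$, $\beta_s$ and the probes of $s$ and $t_s$. Call each $J_s$, and each single probe of a vertex in $R\cup D$, an *appendage*. The outside neighbours of an appendage in $M(A)$ are pairwise adjacent. So $Q$ can meet an appendage only in an initial or final segment. Let $Q'$ be $Q$ without these segments.

We claim that every rule has a link outside $A$ or a chain vertex off $Q$. Suppose that some rule has neither. Through the guards, each vertex of $R\cup D_0$ that is not on the chain is adjacent to at least three controls on $Q$. It is therefore not on $Q$. The only remaining neighbours of a control, outside appendages, are its neighbours in the chain. So $Q'$ starts with $c_0,\dots,c_m,w_0$, continues within $H_N$ to $w_k$, and ends with $c_{m+1},c_{m+2}$, or it is the reverse of this. If $k=2$, the middle part contains $w_1$.

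Let $A_H$ be the part of $A$ in $H_N$. It is ancestral in $H_N$, and it contains $S\cup D_0$ because these vertices are parents of links of the rule. No link has two parents in $H_N$, so the middle part is a chordless path in the moral graph of $A_H$ in $H_N$. It contains no sink, since the neighbours of a sink in that graph are pairwise adjacent. Let $U$ be the set of inner vertices of $H_N$ on it. They are not in $\{x,y\}\cup Z$, so each has a child in $A_H$. Since $Q$ has no chords, the test $(A_H,U)$ violates the rule. This contradicts Lemma 3.3 and proves the claim.

For each rule, choose a link outside $A$ if there is one. Otherwise take a chain vertex $w$ off $Q$, and choose one of its three unary links $s$ with $x,y\notin J_s$. In this case $Q$ misses $J_s$, and $s\in Z$ because $s$ is a childless vertex of $A$.

Delete the chosen links from $G_N$. Obtain $Z'$ from $Z$ by replacing each chosen link in $Z$ with its anchor. The other two unary links of such an anchor remain in $\{x,y\}\cup Z'$. So the moral graph loses only vertices of the sets $J_s$ of these links, and edges that meet those sets. Thus $Q$ still shows that $x$ and $y$ are d-connected given $Z'$. Apply Lemma 2.1, and put each chosen link back as a copy of its anchor. Then $Z$ and $Z'$ determine each other, and the lemma follows. □

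The last step uses Meek's argument [7] that a polynomial which is non-zero somewhere is non-zero almost everywhere. Extra care is needed because $P$ has to be fixed without knowing the tiling.

**Lemma 4.7** *From $T$ one can compute admissible rational parameters such that, for every full periodic tiling by $T$, the DAG $G_N$ is a latent P-map of $P$.*

**Proof.** We define a family of networks on $G_N$ that all have marginal $P$. We then show that no d-connection is lost throughout the family, and finally choose the parameters.

*The family.* The variables of $G_0$ outside $D\cup\{\rho\}$ keep their tables. Every cell has a sign. One cell of each sort also has a tag. For each sink among the children of the cell, this tag holds a copy of both labels of the cell, each copy erased independently with probability $1/2$. The variable $\rho$ now has a sign and an independent tag, which is a tuple $f$ or the symbol $*$.

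Let $\eta$ consist of arbitrary tables for the signs of $\rho$, the cells and the sinks, given the signs of their parents. The signs of $\rho$ and of the cells always follow $\eta$. If $\rho$ has tag $*$, the sinks follow $\eta$ too. If $\rho$ has tag $f$, the sink $d$ applies $f_d$ to its copies of the labels, its instrument and its probes.

Let $K_f$ and $K_\eta$ be the conditional distributions of all sinks, given the sources and the probes of the sinks, under the tags $f$ and $*$ respectively. Note that $K_f$ is the same as in $G_0$.

The kernel $K_\eta$ is an affine combination of the $K_f$. To see this, fix all randomness in $\eta$. This writes $K_\eta$ as a mixture of kernels in which each sink is a function of its own inputs and probes. For one sink with $k$ labels, let $h$ be such a function. Consider the real table that equals $2^kh$ when nothing is erased and $0$ otherwise. Its mean over the erasures is $h$, and it is an affine combination of $\pm1$-valued tables. Erasures at different sinks are independent, so these combinations can be multiplied over the sinks.

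Fix a rational affine map, depending only on $T$, that assigns to each $K$ in the affine hull of the $K_f$ real weights $\nu_K(f)$ with sum 1 and $K=\sum_f\nu_K(f)K_f$. Give the tag $*$ probability $\delta$, and the tag $f$ probability $\mu(f)-\delta\,\nu_{K_\eta}(f)$. The sinks then have kernel $\sum_f\mu(f)K_f$. So the marginal on $V$ is $P$ for all $\eta$ and $\delta$.

*A polynomial for each d-connection.* Let $x$ and $y$ be d-connected given $Z$, and take the links and the parity network of Lemma 4.6. For some signs of $Z$, the $2\times2$ table of joint probabilities indexed by the signs of $x$ and $y$ has a non-zero determinant. Complete the signs of $x$, $y$ and $Z$ to values by prescribing these tags:

- for a selector, its chosen link and $\xi=(1,1,1)$;
- for $\beta_s$ the tag $(1,1,1)$, and for $r_s$ the tag $0$;
- for a cell, everything erased, and for $\rho$ the tag $*$.

Let $\Phi(\theta,\mu,\eta,\delta)$ be the determinant of the corresponding table in our family. It is a polynomial, so we may evaluate it at signed weights. Let $\eta_0$ be given by the parity network, put $\nu=\nu_{K_{\eta_0}}$, and put $\Phi_0(\theta,\mu)=\Phi(\theta,\mu,\eta_0,1)$.

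The polynomial $\Phi_0$ is not zero. At $\mu=\nu$ the tag of $\rho$ is surely $*$. We can choose $\theta$ so that all selectors, $\beta_s$ and $r_s$ surely have the tags listed and all signs follow the parity network. This agrees with (1), since the chosen links copy their anchors. The table is then that of the parity network, multiplied by a power of $1/2$.

*Finitely many polynomials.* We show that, up to a scalar, $\Phi_0$ belongs to a finite list that can be computed from $T$ alone. Each entry of its table is a sum, over certain values $v$ of the variables of $G_0$ other than $\rho$, of terms

$$\pi_\theta(v)\Bigl[a(v)\,g_*+a'(v)\sum_f\bigl(\mu(f)-\nu(f)\bigr)\,g_f(v)\Bigr].$$

The factors have the following meaning.

- $\pi_\theta(v)$ is the product of the table entries of the variables of $G_0$ outside $D\cup\{\rho\}$.
- $a'(v)$ is the probability under $\eta_0$, given the sources and probes in $v$, of the prescribed signs of inner vertices of $H_N$. Likewise $a(v)$ is the probability of these signs together with the values of the sinks in $v$.
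- $g_*$ is the probability of the prescribed erasures, and $g_f(v)$ is the probability that they occur and that $f$ produces the values of the sinks in $v$. We put $g_f=0$ if $\rho\in\{x,y\}\cup Z$.

The prescribed signs impose linear equations modulo 2 on the coins of $\eta_0$. The coefficient matrix depends neither on $v$ nor on the entry of the table. If its rank is $r$, then

$$2^ra'(v)\in\{0,1\},\qquad 2^ra(v)\in\{0,1,\tfrac12,\dots,2^{-|D|}\}.$$

The entries of $K_{\eta_0}$ lie in the latter set as well, which leaves finitely many possibilities for $\nu$. The numbers $g_*$ and $g_f(v)$ are multiples of $2^{-e}$ in $[0,1]$, where the number $e$ of erasure coins depends only on $T$. Running through all these possibilities gives a finite list that contains $4^r\Phi_0$, whatever the tiling and the d-connection.

*The parameters.* By a search, compute admissible rational $(\theta,\mu)$ at which no non-zero polynomial of the list vanishes. Now take any full periodic tiling. For each of the finitely many d-connections of $G_N$, the polynomial $\Phi(\theta,\mu,\cdot,\cdot)$ is non-zero, as it does not vanish at $(\eta_0,1)$. Choose positive tables $\eta$, and $\delta>0$ small enough for all tags of $\rho$ to have positive probability, such that none of these polynomials vanishes.

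This gives a Bayesian network on $G_N$ with marginal $P$ in which any two d-connected vertices are dependent. Since d-connected sets contain d-connected vertices, $G_N$ is a P-map for it. □

**Proof (of Theorem 4.1).** Let $P_T$ be the distribution with the parameters of Lemma 4.7. It is strictly positive and rational, and it can be computed from $T$. We have shown two implications.

- If $T$ has a full periodic tiling, then $P_T$ has a latent P-map (Lemma 4.7).
- If $P_T$ has a latent P-map with $\ell$ latent variables, then $T$ has a tiling of period at most $\ell$ (Lemmas 4.5 and 3.5).

So $T$ has a periodic tiling if and only if $P_{T'}$ is a P-DAG-isomorph marginal for some non-empty $T'\subseteq T$. This proves the second statement.

Let $n_T$ be the number of variables of $P_T$. Suppose that $F(n_T)$ latent variables suffice for $P_T$ whenever $T$ has a full periodic tiling. Then an arbitrary $T$ has a periodic tiling if and only if some non-empty $T'\subseteq T$ has a tiling of period at most $F(n_{T'})$. This can be checked by a finite search, which is a contradiction. So for some $T$ with a full periodic tiling, $P_T$ has a latent P-map but none with at most $F(n_T)$ latent variables.

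For this $T$, the DAGs $G_N$ and $G_0$ have the same latent projection on $V$. In both, each label leads exactly to the sinks of which it is an input, and the pairs with a latent common cause are the pairs of sinks and the pairs $\{s,t_s\}$. Hence $G_0$ is a latent P-map of $\mathcal I_{P_T}$. It has fewer than $n_T$ latent variables, and $P_T$ is by definition the marginal of a Bayesian network on it. □

## 5 Conclusions

De Waal's example shows that a finite number of latent variables does not always suffice for a perfect map. We have shown that, when a finite number does suffice, it obeys no computable bound in the number of observed variables, and that no algorithm can tell the two cases apart. This holds for strictly positive rational distributions. In the examples for the lower bound, one small DAG both generates the distribution and represents its independence model exactly. All further latent variables are needed only to avoid unrepresented independences that involve latent variables.

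Two questions remain open. The number of observed variables in our construction grows with the tile set, and we do not know whether the number of latent variables needed is bounded for each fixed $n$. Also, by Lemma 4.4 the extensions $\overline P$ in our examples are never strictly positive. We do not know whether existence becomes decidable if $\overline P$ is required to be strictly positive too.
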